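\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{cite}
\usepackage{amsmath,amssymb,mathtools}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assump}{Assumption}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Step Size Robustness of RMSProp with Delayed Second Moments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
RMSProp is known to be input-to-state stable with respect to its step size. We ask what remains of this property when the second moment estimate is up to $\tau$ iterations old, as it is in ADOPT and related methods. For smooth strongly convex objectives on $\R^d$, we show that input-to-state stability survives every bounded delay, with a gain whose degree in the step size is exactly $\tau d+1$. Without momentum and for $d\ge2$, this degree is attained by periodic orbits with a constant step size, for every condition number larger than one. A delay of a single iteration thus makes the worst-case error floor exponential in the dimension.
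\end{abstract}

\section{Introduction}

RMSProp \cite{rmsprop} divides each component of the gradient by the root of a moving average of its squares. Unlike gradient descent, it does not diverge on smooth strongly convex objectives when the step size is too large. Dimitrieski, Honecker, Scherer and Ebenbauer \cite{dhse} made this precise by proving input-to-state stability (ISS) with the step size as the input. Their proof repeatedly uses that the average contains the \emph{current} gradient, which bounds every step by a multiple of the step size. In their Remark~4 they suggest studying other denominators.

Several methods leave the current gradient out on purpose, in order to decorrelate numerator and denominator. Examples are delayed AdaGrad \cite{liorabona}, AdaShift \cite{adashift}, delayed Adam \cite{avagrad} and ADOPT \cite{adopt}. Their steps have no a priori bound. To our knowledge, the available guarantees assume bounded gradients or gradient moments, or step sizes that are small in terms of the smoothness constant. Outdated second moments have also been identified as a source of large updates and loss spikes \cite{adafactor,wortsman,bai}.

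Recent stability results concern undelayed methods. For positive definite quadratics, Loh et al.\ \cite{loh} obtain a trapping region whose radius is linear in the step size, and they study the periodic orbits inside it. Lyapunov functions for continuous-time RMSProp are constructed in \cite{wang}, and a priori bounds for Adam are proved in \cite{ddj}. These results do not say whether the iterates stay bounded for large step sizes once the denominator is delayed, or how large they can become.

We answer both questions. First, we prove that RMSProp with delays of at most $\tau$ iterations is ISS, with a gain of degree $\tau d+1$ in dimension $d$. The delays may vary with time and coordinate, and momentum is allowed as in ADOPT. Second, we prove a matching lower bound. The mechanism is an avalanche. A coordinate with a small second moment amplifies the preceding step for $\tau$ iterations before its denominator reacts, and then passes the enlarged step on to another coordinate. Each coordinate can do this only once in a row of such amplifications.

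\textit{Notation:} The Euclidean norm is $\|\cdot\|$, the unit vectors are $e_i$, and $y_+\coloneqq\max\{y,0\}$. For a set $S$ of coordinates, $z_S$ is the restriction of $z$ to $S$. Roots of vectors are taken componentwise. The class $\mathcal{KL}$ is defined as in \cite{jiangwang}.

\section{Problem Statement}

Let $f\colon\R^d\to\R$ and $g(t)\coloneqq\nabla f(x(t))$. We study the algorithm
\begin{subequations}\label{alg}
\begin{align}
s_i(t+1)&=(1-\beta)s_i(t)+\beta g_i(t)^2,\\
W_i(t)&=\eps+\sqrt{s_i(t+1-\tau_i(t))},\\
p_i(t)&=g_i(t)/W_i(t),\\
m(t+1)&=\alpha m(t)+(1-\alpha)p(t),\\
x(t+1)&=x(t)-(\eta_0+u(t))\,m(t+1).
\end{align}
\end{subequations}
Here $\eps,\eta_0>0$, $\beta\in(0,1)$, and the input $u(\cdot)$ is nonnegative and bounded. The delays $\tau_i(t)\in\{0,\dots,\tau\}$ are arbitrary, where $\tau\ge1$. We set $m(0)=0$, while $x(0)\in\R^d$ and $s(1-\tau),\dots,s(0)\in\R^d_{\ge0}$ are arbitrary.

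For $\alpha=0$ and $\tau_i\equiv0$, this is the algorithm of \cite{dhse}. For $\tau_i\equiv1$, it is unclipped ADOPT with $\eps+\sqrt s$ in place of $\max\{\eps,\sqrt s\}$. The proofs of Theorem~\ref{thm:upper} and Theorem~\ref{thm:lower}~i) apply to either denominator.

\begin{assump}\label{ass}
The function $f$ is $\mu$-strongly convex with minimizer $x^*$, and $\nabla f$ is $L$-Lipschitz. Moreover, $0\le\alpha<\theta\coloneqq\sqrt{1-\beta}$.
\end{assump}

The last condition reads $\beta_1<\sqrt{\beta_2}$ in the usual notation for Adam. We write
\[
\kappa\coloneqq L/\mu,\qquad N\coloneqq\tau d .
\]
The state $X(t)$ consists of $x(t)$, $m(t)$ and $s(t-k)$ for $0\le k<\tau$. Its size $|X(t)|$ is the largest of the numbers
\[
\tfrac L\eps\|x(t)-x^*\|,\quad\|m(t)\|,\quad\tfrac1\eps\big\|\sqrt{s(t-k)}\big\|.
\]
Throughout, $c$ and $C$ denote positive constants that depend only on $\alpha,\beta,\tau,\kappa$ and may change from line to line. In particular, they do not depend on $d$.

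\section{Main Results}

Our first theorem bounds the iterates for every bounded step size rule.

\begin{thm}\label{thm:upper}
Let Assumption~\ref{ass} hold and set
\[
K\coloneqq\max\Big\{1,\frac{L(\eta_0+\|u\|_\infty)}{\eps}\Big\},\quad
\nu\coloneqq\frac{(1-\alpha)^2L\eta_0}{12\,\eps\sqrt d}.
\]
Every trajectory of \eqref{alg} satisfies, for all $t\ge0$,
\begin{multline}\label{main}
\tfrac L\eps\|x(t)-x^*\|\\
\le\big(C|X(0)|^{\tau d+1}-\nu t\big)_++(CK)^{\tau d+1}.
\end{multline}
If $\eta_0<\frac{2\eps}{L}\frac{(1-\alpha)^2}{1+\alpha}$, then \eqref{alg} is ISS: there are $\sigma\in\mathcal{KL}$ and $\gamma>0$ such that
\begin{equation}\label{iss}
|X(t)|\le\sigma(|X(0)|,t)+\gamma\|u\|_\infty^{\tau d+1}
\end{equation}
for all initial states, inputs and delays. Both $\sigma$ and $\gamma$ depend on $f$ only through $\mu$, $L$ and $d$.
\end{thm}

For $\alpha=0$, the condition on $\eta_0$ is the one in \cite{dhse}, so the delay does not reduce the range of nominal step sizes. Our second theorem shows that the exponent is exact.

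\begin{thm}\label{thm:lower}
Let $\mu<L$, $0\le\alpha<\theta$ and $\tau_i\equiv\tau$. The following holds for every constant step size $\eta$ with $K\coloneqq L\eta/\eps\ge C$.

i) For every $d\ge1$, there are an $f\in\mathcal C^\infty$ satisfying Assumption~\ref{ass} and a trajectory with $|X(0)|\le2$ and
\[
\tfrac L\eps\|x(\tau d+1)-x^*\|\ge(cK)^{\tau d+1}.
\]

ii) For $\alpha=0$ and every $d\ge2$, there are such an $f$ and a periodic trajectory with
\[
\max_t\tfrac L\eps\|x(t)-x^*\|\ge(cK)^{\tau d+1}.
\]
\end{thm}

By i), no gain of order $o(\|u\|_\infty^{\tau d+1})$ can replace the one in \eqref{iss}. In the setting of ii), the worst value of the error floor $\limsup_t\frac L\eps\|x(t)-x^*\|$ lies between $(cK)^{\tau d+1}$ and $(CK)^{\tau d+1}$.

To prove Theorem~\ref{thm:upper}, we replace $x$ by $L(x-x^*)/\eps$, $s$ by $s/\eps^2$, and $f$ by $L(f-f(x^*))/\eps^2$. Then $\eps=L=1$, $\mu=1/\kappa$, $x^*=0$ and $f(0)=0$. The step sizes become $h(t)\in[\underline h,K]$, where $\underline h$ is the original value of $L\eta_0/\eps$. We set $g(t)\coloneqq0$ for $t<0$. By \eqref{alg},
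\begin{equation}\label{W}
W_i(t)\ge\max\big\{1,\sqrt\beta\,\theta^{t-k}|g_i(k)|\big\}\quad\text{for }k\le t-\tau .
\end{equation}
Let $r\coloneqq|X(0)|$ and
\begin{align*}
b&\coloneqq\frac{1}{\sqrt\beta\,\theta^\tau},&B&\coloneqq\frac{2\tau K}{\theta^\tau(\theta-\alpha)},\\
M&\coloneqq4b\sqrt d\,B^{N+1},&R&\coloneqq B^Nr .
\end{align*}
The first lemma limits the size of an avalanche. It does not use convexity.

\begin{lemma}\label{lem:step}
For all $t\ge0$, we have $K\|m(t+1)\|\le M/2+\theta^tR$.
\end{lemma}

\begin{proof}
Let $a(0)\coloneqq\|g(0)\|$ and $a(t)\coloneqq\|p(t)\|$ for $t\ge1$. Then $\|p(t)\|\le a(t)$ for all $t$, and $a(0)\le r$.

Fix $t\ge1$. Let $t'\in\{0,\dots,t-1\}$ maximize $\theta^{t-t'}a(t')$, and let $A$ be the maximum. For $1\le j\le t$,
\[
\|m(j)\|\le\sum_{k=0}^{j-1}\alpha^{j-1-k}\theta^{k-t}A\le\frac{\theta^{j-t}A}{\theta-\alpha}.
\]
The vector $\delta\coloneqq g(t)-g(t-\tau)$ is the sum of the increments $g(j)-g(j-1)$ over $t-\tau<j\le t$. An increment has norm at most $K\|m(j)\|$ if $j\ge1$, has norm $a(0)\le\theta^{-\tau}A$ if $j=0$, and vanishes if $j<0$. Hence $\|\delta\|\le BA/2$. Also, \eqref{W} gives
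\[
|p_i(t)|\le b+|\delta_i|/W_i(t).
\]
Suppose that $a(t)\ge4b\sqrt d$, which forces $A>0$. The restriction of $p(t)$ to the coordinates with $W_i(t)>BA/a(t)$ has norm at most $b\sqrt d+a(t)/2\le3a(t)/4$. So one of the remaining coordinates has $|p_i(t)|\ge a(t)/(4\sqrt d)$. We call it the \emph{leader} at time $t$. It satisfies
\begin{equation}\label{leader}
|g_i(t)|\ge\frac{a(t)}{4\sqrt d},\qquad a(t)\le\frac{B\,\theta^{t-t'}a(t')}{W_i(t)}.
\end{equation}
At time $0$, the leader is a coordinate that maximizes $|g_i(0)|$. It satisfies the first inequality in \eqref{leader}.

Now let $t\ge0$. Put $t_0\coloneqq t$, and put $t_{j+1}\coloneqq t_j'$ as long as $t_j\ge1$ and $a(t_j)\ge4b\sqrt d$. By \eqref{leader}, $a(t)\le B^j\theta^{t-t_j}a(t_j)$. If $a(t_j)<4b\sqrt d$ for some $j\le N$, then $a(t)\le4b\sqrt d\,B^N$. If $t_j=0$ for some $j\le N-1$, then $a(t)\le\theta^tB^{N-1}r$.

Otherwise, each of the $\tau d+1$ times $t_0>\dots>t_N$ has a leader, and some coordinate $i$ leads at least $\tau+1$ times. Thus it leads at two times $t_j$ and $t_l$ with $t_l\le t_j-\tau$. By \eqref{W} and \eqref{leader},
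\[
W_i(t_j)\ge\sqrt\beta\,\theta^{t_j-t_l}a(t_l)/(4\sqrt d).
\]
We iterate \eqref{leader} from $t_0$ down to $t_l$ and keep only this one denominator. Then $a(t_l)$ cancels:
\[
a(t)\le\frac{B^l\theta^{t-t_l}a(t_l)}{W_i(t_j)}\le4\sqrt{d/\beta}\,B^N .
\]
In all three cases, $\|p(t)\|\le4b\sqrt d\,B^N+\theta^tB^{N-1}r$. Insert this into $m(t+1)=(1-\alpha)\sum_{k=0}^t\alpha^{t-k}p(k)$ and use $K\le B/2$ and $K/(\theta-\alpha)\le B$.
\end{proof}

Next we show that, after a transient, coordinates with large gradients behave as in sign descent.

\begin{lemma}\label{lem:regular}
There are a constant $C_1\le C$ and an integer $T_0$ with $\tau<T_0\le C(1+R/M)$ such that $K\|m(t)\|\le M$ for $t\ge T_0-\tau$ and, for $t\ge T_0$,
\begin{equation}\label{regular}
|g_i(t)|\ge C_1M\ \Longrightarrow\ \tfrac12\le|p_i(t)|\le2b .
\end{equation}
Moreover, $\|x(t)\|\le C(M+R)$ for $t\le T_0$.
\end{lemma}

\begin{proof}
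For $0\le k\le t$, Lemma~\ref{lem:step} gives
\[
|g_i(k)|\le|g_i(t)|+(t-k)M+\theta^kR/(1-\theta).
\]
Let $t\ge\tau$ and $n\coloneqq t+1-\tau_i(t)$. Applying Minkowski's inequality to
\[
s_i(n)=\theta^{2n}s_i(0)+\textstyle\sum_{k=0}^{n-1}\beta\theta^{2(n-1-k)}g_i(k)^2,
\]
and using $M\ge1$ and $r\le R$, we obtain
\begin{align*}
W_i(t)&\le|g_i(t)|+CM+C\sqrt n\,\theta^nR\\
&\le|g_i(t)|+C(M+R/t).
\end{align*}
Take $T_0\coloneqq\lceil C(1+R/M)\rceil$ with $C$ large. The bound on $m$ then follows from Lemma~\ref{lem:step}. For $t\ge T_0$, we have $W_i(t)\le|g_i(t)|+C_1M$ with some $C_1\ge2\tau$, which gives the lower bound in \eqref{regular}. Under the premise of \eqref{regular}, also $|g_i(t-\tau)|\ge|g_i(t)|-\tau M\ge|g_i(t)|/2$, so \eqref{W} gives the upper bound. Finally, $\|x(t)\|\le r+tM/2+R/(1-\theta)$.
\end{proof}

One step may raise $f$ by order $M^2$, so a step-by-step descent argument would double the exponent. We avoid this by showing that large steps cannot accumulate. Let
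\[
H\coloneqq6\sqrt d\,M/(1-\alpha)^2 .
\]
A \emph{window} is a set $J=\{t_0,\dots,t_1\}$ with $t_0\ge T_0$ whose \emph{weight} $\sum_{t=t_0}^{t_1-1}h(t)$ is at most $2H$. Solving the recursion for $m$ on $J$ yields
\begin{equation}\label{split}
x(t_1)-x(t_0)=z^0-\sum_{k=t_0}^{t_1-1}\tilde h(k)p(k).
\end{equation}
Here $z^0$ is the contribution of $m(t_0)$, so $\|z^0\|\le M/(1-\alpha)$, and $\tilde h(k)\coloneqq(1-\alpha)\sum_{t=k}^{t_1-1}\alpha^{t-k}h(t)$. The sum of the $\tilde h(k)$ lies between $1-\alpha$ times the weight and the weight itself.

\begin{lemma}\label{lem:diam}
Let $D_0\coloneqq(C_1+1)M+M/(1-\alpha)+4b\sqrt d\,H$ and $D_k\coloneqq(6\kappa)^kD_0$. On every window, the iterates $x(t)$ have diameter at most $D\coloneqq D_d$.
\end{lemma}

\begin{proof}
Call coordinate $i$ \emph{small} at time $t$ if $|g_i(t)|<C_1M$. Let $S$ be the set of coordinates that are small somewhere in the window $J$. We show by induction on $k\coloneqq|S|$ that the diameter is at most $D_k$. By \eqref{regular} and \eqref{split}, every difference $z=x(t)-x(t')$ with $t,t'\in J$ satisfies $\|z_{S^c}\|\le D_0$. This settles $k=0$.

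Let $k\ge1$ and fix $t\in J$. List $S$ as $i_1,\dots,i_k$ so that $n_1\le\dots\le n_k$, where $n_l$ is the distance from $t$ to the nearest time in $J$ at which $i_l$ is small. If $n_l\ge1$, then at most $l-1$ coordinates are ever small in the window $\{t'\in J:|t'-t|<n_l\}$. That window has diameter at most $D_{l-1}$, and $i_l$ is small one step outside it. Hence
\[
|g_{i_l}(t)|\le C_1M+M+D_{l-1}\le2D_{l-1},
\]
and this also holds if $n_l=0$. Summing over $l$ gives $\|g_S(t)\|\le\frac{12}5D_{k-1}$ for every $t\in J$. With $y\coloneqq g(t)-g(t')$, strong convexity and smoothness now yield
\begin{align*}
\|z\|^2/\kappa&\le\ip{y_S}{z_S}+\ip{y_{S^c}}{z_{S^c}}\\
&\le\tfrac{24}5D_{k-1}\|z\|+D_0\|z\| .
\end{align*}
Therefore $\|z\|\le6\kappa D_{k-1}=D_k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The proof has three parts. We establish \eqref{main}, then treat small inputs, and finally combine the two estimates.

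\textbf{Part 1: Arbitrary inputs.} Since $\underline h\le h(t)\le K\le H$, we can cover the times $t\ge T_0$ by consecutive windows that share their endpoints and have weights in $[H,2H]$.

\textbf{Step 1.1: Descent across one window.} Let $\{t_0,\dots,t_1\}$ be such a window. Put $z\coloneqq x(t_1)-x(t_0)$ and $G\coloneqq\max_i|g_i(t_0)|$, and suppose that
\[
G\ge G_0\coloneqq2D^2/M+C_1M .
\]
Let $U\coloneqq\{i:|g_i(t_0)|>D\}$. By Lemma~\ref{lem:diam}, $g_i$ keeps its sign on the window for every $i\in U$. A coordinate attaining $G$ belongs to $U$ and satisfies $|g_i|\ge G-D\ge C_1M$ throughout, so $|p_i|\ge1/2$. Thus \eqref{split} gives
\[
\ip{g_U(t_0)}{z_U}\le\frac{\sqrt d\,GM}{1-\alpha}-\frac{(1-\alpha)GH}{2}\le-2\sqrt d\,GM .
\]
The other coordinates contribute at most $\sqrt d\,D^2$ to $\ip{g(t_0)}{z}$. By smoothness and the choice of $G_0$,
\begin{align*}
f(x(t_1))-f(x(t_0))&\le-2\sqrt d\,GM+\tfrac32\sqrt d\,D^2\\
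&\le-\sqrt d\,GM\le-M\|g(t_0)\| .
\end{align*}
The quantity $E\coloneqq\sqrt{2\kappa f(x)}$ satisfies $\|x\|\le E\le\sqrt\kappa\|x\|$ and $E\le\kappa\|g\|$. Hence $E(t_1)^2\le E(t_0)^2-2ME(t_0)$, which implies $E(t_1)\le E(t_0)-M$.

If instead $G<G_0$, then
\[
E(t_1)\le\Gamma\coloneqq\sqrt\kappa\,(\kappa\sqrt d\,G_0+D).
\]

\textbf{Step 1.2: Iteration.} Number the windows by $j=0,1,\dots$. By Step~1.1, every time $t$ in window $j$ satisfies
\[
\|x(t)\|\le\max\{E(T_0)-jM,\Gamma\}+D .
\]
A window has at most $2H/\underline h=M/\nu$ steps, so $(j+1)M\ge\nu(t-T_0)$. Since $\nu\le M$, Lemma~\ref{lem:regular} bounds both $E(T_0)$ and $\nu T_0$ by $C(M+R)$. We conclude that
\begin{equation}\label{transfer}
\|x(t)\|\le(CR-\nu t)_++Cd^{5/2}(6\kappa)^{2d}M .
\end{equation}
By Lemma~\ref{lem:regular}, this also holds for $t\le T_0$. Now $R=B^Nr\le r^{N+1}+B^{N+1}$ and $d\le N$, so \eqref{main} follows.

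\textbf{Part 2: Small inputs.} By the hypothesis on $\eta_0$, we can fix $\bar h>\underline h$ such that
\[
\lambda\coloneqq(1-\alpha)\underline h-\frac{1+\alpha}{2(1-\alpha)}\bar h^2>0 .
\]
Assume that $h(t)\le\bar h$ for all $t$. In this part we allow any $m(0)$, and $C$ may also depend on $\underline h$ and $\bar h$. Let
\[
\pi(t)\coloneqq\ip{g(t)}{m(t+1)},\quad q(t)\coloneqq\ip{g(t)}{p(t)} .
\]
Then $q(t)\ge\|p(t)\|^2$. For $t\ge1$, smoothness gives $\pi(t)\ge\alpha\pi(t-1)-\alpha\bar h\|m(t)\|^2+(1-\alpha)q(t)$. Hence
\[
\pi(t)\ge(1-\alpha)q(t)-\bar h\sum_{k=1}^t\alpha^{t+1-k}\|m(k)\|^2-\alpha^{t+1}r^2 .
\]
From $\|m(t+1)\|^2\le\alpha\|m(t)\|^2+(1-\alpha)q(t)$ we also get $\sum_{k=1}^n\|m(k)\|^2\le\sum_{t<n}q(t)+Cr^2$. Summing
\[
f(x(t+1))\le f(x(t))-h(t)\pi(t)+\tfrac12\bar h^2\|m(t+1)\|^2
\]
over $t<n$ therefore yields
\[
f(x(n))+\lambda\textstyle\sum_{t<n}q(t)\le Cr^2 .
\]
This bounds $x$, and through \eqref{alg} the whole state, by $Cr$. In particular $W_i(t)\le1+Cr$. Thus $\sum_t\|g(t)\|^2$, and with it $\sum_t|X(t)|^2$, is at most $C(1+r)r^2$. Restarting at time $k\le t$ shows that $|X(t)|\le C|X(k)|$. Averaging over $k$, we obtain
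\begin{equation}\label{small}
|X(t)|^2\le C(1+r)r^2/(t+1).
\end{equation}

\textbf{Part 3: The ISS estimate.} If $\sup_th(t)\le\bar h$, then \eqref{small} has the form \eqref{iss}. Otherwise $\|u\|_\infty$ exceeds a fixed positive number, so $K$ is at most a fixed multiple of $\|u\|_\infty$. Then \eqref{main} is an estimate of the form \eqref{iss} for $x$. It extends to the full state, because
\begin{align*}
\|m(t+1)\|&\le2M+\theta^tr^{N+1},\\
\big\|\sqrt{s(t)}\big\|&\le\theta^tr+\textstyle\sum_{k<t}\theta^{t-1-k}\|x(k)\| .
\end{align*}
We take for $\sigma$ the sum of the $\mathcal{KL}$ bounds from the two cases.
\end{proof}

For the lower bound, we first design a trajectory and then fit a function to it. This approach is familiar from the construction of cycles of the heavy-ball method \cite{gtd}.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We rescale as before, but with $(L+\mu)/2$ in place of $L$. This changes lengths by a factor of at most two. The step size becomes $h\in[K/2,K]$, and Assumption~\ref{ass} holds for
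\[
f(x)=\tfrac12\|x\|^2+\psi(x)\quad\text{if}\quad\|\nabla^2\psi\|\le\omega\coloneqq\tfrac{\kappa-1}{\kappa+1}.
\]
We repeatedly assume that $h$ is large, always in terms of $\alpha,\beta,\tau,\kappa$ only.

\textbf{Part 1: Kicks.} Consider a finite or periodic solution of \eqref{alg} in which the gradient is replaced by $g(t)=x(t)+v(t)$. We call a nonzero $v(t)$ a \emph{kick}. Between kicks, the coordinates evolve independently.

Suppose that, at each kick time $t$, the point $x(t)$ is \emph{$2\varrho_t$-isolated}. By this we mean that it has distance at least $2\varrho_t$ from the origin and from the iterates at all other times (modulo the period). Fix $\chi\in\mathcal C^\infty(\R)$ with support in $(-1,1)$ and $\chi(0)=1$. Let $\psi$ be the sum, over the kick times, of
\[
\ip{v(t)}{x-x(t)}\,\chi\big(\|x-x(t)\|^2/\varrho_t^2\big).
\]
These terms have disjoint supports. Their Hessians are bounded by $C_0\|v(t)\|/\varrho_t$, where $C_0$ is an absolute constant. Hence, if
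\begin{equation}\label{kick}
\|v(t)\|\le\omega\varrho_t/C_0
\end{equation}
at every kick time, then $f$ is admissible, $x^*=0$, and the solution is a true trajectory for $f$.

\textbf{Part 2: One avalanche.} Start at $x(0)=e_1$ with zero second moments, and let $\phi\coloneqq(1-\alpha)h/4\ge3$. With $x(-1)\coloneqq x(0)$, the algorithm reads
\[
x(t+1)=(1+\alpha)x(t)-\alpha x(t-1)-4\phi\,p(t).
\]
If $v_i(t)=0$, $W_i(t)\le2$ and $|x_i(t-1)|\le|x_i(t)|$, it follows that $|x_i(t+1)|\ge(2\phi-3)|x_i(t)|\ge\phi|x_i(t)|$.

Let $t_j\coloneqq j\tau+1$ and $P_j\coloneqq|x_j(t_j)|$. Since $W_1(t)\le2$ for $t\le\tau$, we have $P_1\ge\phi^{\tau+1}$. For $1\le j<d$, apply the kick $v(t_j)=\zeta P_je_{j+1}$, where $\zeta\coloneqq\omega/(4C_0)$. Then $W_{j+1}(t)=1$ for $t<t_{j+1}$, so
\[
|x_{j+1}(t_j+k)|\ge\zeta\phi^kP_j\ge P_j\quad\text{for }1\le k\le\tau .
\]
We stop at $t_d=N+1$. Before time $t_j$, we have $|x_j|\le P_j/3$. At each later time, some coordinate that vanishes at $t_j$ has modulus at least $P_j$. Hence $x(t_j)$ is $P_j/2$-isolated, and \eqref{kick} holds. Since $P_d\ge\zeta^{d-1}\phi^{N+1}$, this proves i).

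\textbf{Part 3: A periodic avalanche.} Let $\alpha=0$ and $d\ge2$. For a large period $T$, we construct one scalar periodic solution per coordinate, each with one kick per period. The coordinate index is omitted in Steps~3.1 and~3.2.

\textbf{Step 3.1: The first coordinate.} This coordinate receives a tiny kick at time $t_*\coloneqq\tau d+\lfloor h\rfloor$. It then grows until time $T+\tau$ and returns to zero in one step. Put $t_-\coloneqq t_*-T$. Let $\mathcal B$ be the compact convex set of $T$-periodic sequences $g$ that vanish for $\tau<t<t_*$ and satisfy
\[
\sqrt\beta\,|g(t)|\le
\begin{cases}
h\,(4/h)^{|t|},&t_-\le t\le0,\\
h^{t+1},&0\le t\le\tau .
\end{cases}
\]
For $g\in\mathcal B$, let $s(t)\coloneqq\sum_{k<t}\beta\theta^{2(t-1-k)}g(k)^2$ be the periodic second moment, and let $W(t)\coloneqq1+\sqrt{s(t+1-\tau)}$. For $t\ge t_-$, the gradients before time $t_-$ contribute at most $\theta^{t_*-2\tau}h^{\tau+1}/\sqrt\beta\le1/2$ to $W(t)$. Therefore
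\begin{align*}
W(t)&\le2&&\text{for }t_-\le t<0,\\
W(t)&\le6/\sqrt\beta&&\text{for }0\le t<\tau .
\end{align*}
In particular $s(0)\le36/\beta$. Define $x(t)$ for $t_-<t\le\tau$ by
\begin{align*}
x(0)&\coloneqq\sqrt{\big((h-1)^2-\theta^2s(0)\big)/\beta},\\
x(t+1)&=\big(1-h/W(t)\big)x(t),\quad t_-<t<\tau,
\end{align*}
and set $x(t)\coloneqq0$ on the rest of the period. Let $\hat g$ agree with $x$, except that $\hat g(t_-)\coloneqq-W(t_-)x(t_-+1)/h$.

We have $h/2\le x(0)\le h/\sqrt\beta$. The factors $|1-h/W(t)|$ lie in $[h/4,h]$ for $t<0$ and in $[ch,h]$ for $0\le t<\tau$. Hence $g\mapsto\hat g$ maps $\mathcal B$ continuously into itself, and Brouwer's theorem provides a fixed point. At the fixed point, $s(1)=(h-1)^2$. Thus $W(\tau)=h$, and the step at time $\tau$ does lead to $x(\tau+1)=0$. We have obtained a periodic solution whose only kick occurs at $t_*$ and tends to zero as $T\to\infty$. Its peak $P_1\coloneqq|x(\tau)|$ satisfies
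\[
ch^{\tau+1}\le P_1\le Ch^{\tau+1},
\]
and $|x|\le P_1/2$ at all other times of the period.

\textbf{Step 3.2: The other coordinates.} These return to zero slowly, and we tune the kick so that they land exactly. Let $a\ge h^{3/2}$. We use two parameters $y\in[a,\Lambda a]$ and $\xi\in[0,1]$, with $\Lambda$ chosen below. Start from
\[
x(0)=0,\quad g(0)=(-1)^\tau y,\quad s(t)=\theta^{2(t+\tau-1)}\xi
\]
for $1-\tau\le t\le0$. Run the recursion with $g=x$ for $0<t<\tau$ and with $g=x_+$ for $t\ge\tau$. The solution is continuous in $(y,\xi)$.

For $0\le t<\tau$, we have $W(t)\le2$, so $-x(t+1)/g(t)\in[h/4,h]$. The peak $P\coloneqq x(\tau)$ therefore satisfies
\[
(h/4)^\tau y\le P\le h^\tau y .
\]
From time $\tau$ on, $x$ is nonincreasing and $W(t)\ge\sqrt\beta|g(t-\tau)|$. Each step has length at most $P/\sqrt{\beta h}$ for $\tau\le t<2\tau$, and at most $h/\sqrt\beta$ for $t\ge2\tau$. Hence
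\begin{equation}\label{slow}
x(t)\ge P/2\quad\text{for }\tau\le t\le\sqrt\beta\,P/(4h).
\end{equation}

Conversely, suppose that $x(n)>0$ for some $n>\tau$. Then $W(t)>h$ for $\tau\le t<n$, and $\sum_{t=\tau}^{n-1}x(t)/W(t)\le P/h$. At these times $w\coloneqq\sqrt s$ satisfies $w(t)\ge\theta^{\tau-1}W(t)/2$, so
\[
w(t+1)\le\theta w(t)+x(t)\le\theta w(t)\exp\Big(\frac{2x(t)}{\theta^\tau W(t)}\Big).
\]
Since $w(\tau)\le P$, we get
\[
\theta^\tau h/2\le w(n)\le\theta^{n-\tau}P\exp\big(2\theta^{-\tau}P/h\big).
\]
As $P\ge h$, this implies $n\le C_2P/h$ for some $C_2\ge\tau$ depending only on $\beta$ and $\tau$.

Now fix $n\coloneqq\lfloor C_2ah^{\tau-1}\rfloor+1$ and $\Lambda\coloneqq2\cdot4^{\tau+1}C_2/\sqrt\beta$. The bound just proved gives $x(n)\le0$ for $y=a$, while \eqref{slow} gives $x(n)>0$ for $y=\Lambda a$. The function
\[
\theta^{2(T+1-\tau-n)}s(n)-\xi
\]
is nonnegative for $\xi=0$. It is nonpositive for $\xi=1$ once $T$ is large in terms of $h$ and an upper bound on $a$. By the Poincar\'e--Miranda theorem \cite{kulpa}, two continuous functions on a rectangle with such signs on the two pairs of opposite edges have a common zero.

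At this zero, $x(t)=0$ for $n\le t\le T$, and the second moments return to their initial values. Also $x\ge0$ from time $\tau$ on, so $x_+=x$. We have obtained a $T$-periodic solution with one kick, of size between $a$ and $\Lambda a$. It satisfies \eqref{slow} and $n\le CP/h$.

\textbf{Step 3.3: Assembly.} Let now $t_j\coloneqq j\tau$ and $\zeta\coloneqq\omega/(4C_0\Lambda)$. Coordinate $1$ follows the solution of Step~3.1. For $1\le j<d$, coordinate $j+1$ follows the solution of Step~3.2 with $a=\zeta P_j$, shifted so that its kick occurs at $t_j$. Its peak $P_{j+1}$ occurs at $t_{j+1}$ and satisfies
\begin{equation}\label{peaks}
\zeta(h/4)^\tau P_j\le P_{j+1}\le\Lambda\zeta h^\tau P_j .
\end{equation}
The peaks increase, so $a\ge\zeta P_1\ge h^{3/2}$ as required. They are bounded independently of $T$, so one large $T$ serves all coordinates. It remains to verify \eqref{kick}.

The point $x(t_1)$ is $P_1/2$-isolated by Step~3.1. Let $2\le j<d$. We have $|x_j(t)|\le P_j/2$ unless $0\le t-t_j\le CP_j/h$. For $1\le t-t_j\le CP_j/h$, Step~3.2 together with \eqref{slow} and \eqref{peaks} gives
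\[
|x_{j+1}(t)|\ge\zeta hP_j/8\ge P_j ,
\]
whereas $x_{j+1}(t_j)=0$. So $x(t_j)$ is $P_j/2$-isolated as well. The kick at $t_j$ has size at most $\Lambda\zeta P_j$, and \eqref{kick} holds.

At time $t_*$, \eqref{slow} gives $x_d(t_*)\ge P_d/2$, because $P_d\ge h^{5/2}/4$. The two adjacent steps of $x_d$ have length at least $hP_d/(2+2P_d)\ge1$. Moreover, $|x_d|\le P_d/4$ before the peak, and $x_d$ is nonincreasing after it. Hence $x(t_*)$ is $1$-isolated, and \eqref{kick} holds at $t_*$ for large $T$.

Finally, \eqref{peaks} and $P_1\ge ch^{\tau+1}$ give $P_d\ge(ch)^{\tau d+1}$, which proves ii).
\end{proof}

We close this section with two consequences of the arguments above.

\begin{rmk}
Exponentially large excursions already occur on a fixed quadratic. We use a tridiagonal Hessian, as in Nesterov's lower bounds \cite{nesterov}, with diagonal entries $(L+\mu)/2$ and off-diagonal entries $(L-\mu)/4$. Let $\tau_i\equiv1$, $s(0)=0$ and $g(0)=\eps e_1$, with a constant step size $\eta$. Coordinate $i$ has zero gradient before time $i-1$, so its denominator at that time is $\eps$. By induction,
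\[
|x_d(d)-x_d(0)|=(1-\alpha)\eta\Big(\frac{(1-\alpha)(L-\mu)\eta}{4\eps}\Big)^{d-1}.
\]
For $\alpha=0.9$, $\eta=10^{-3}$, $\eps=10^{-6}$, $L=1$ and $\mu=0.2$, each further coordinate multiplies the excursion by $20$.
\end{rmk}

\begin{rmk}\label{rmk:refresh}
The derivation of \eqref{transfer} works for any $M\ge K$ and $R\ge r$ for which the conclusion of Lemma~\ref{lem:step} holds. Without delay, $\|p\|\le\sqrt{d/\beta}$, so the error floor is at most linear in $K$.

Now suppose that all denominators are refreshed together every $\tau+1$ iterations using the current gradient, that is, $\tau_i(t)=t\bmod(\tau+1)$. Let $\alpha=0$. Then $\|p\|\le\sqrt{d/\beta}$ at each refresh. Between refreshes $W$ is frozen, so $\|p(t+1)\|\le(1+K)\|p(t)\|$. The error floor therefore has degree at most $\tau+1$ in $K$, in every dimension. If $\tau<d$, this is less than the degree $d+1$ caused by a permanent delay of one iteration.
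\end{rmk}

\section{Discussion and Outlook}

RMSProp keeps its step size robustness when the current gradient is removed from the denominator, but the degree of the gain rises from $1$ to $\tau d+1$. This gives a worst-case argument for clipping the normalized gradient, as is done in \cite{adafactor,adopt}, or for the synchronous refresh of Remark~\ref{rmk:refresh}.

Several questions remain. Our periodic orbits are finely tuned, and we do not know how large the recurrent spikes of a typical trajectory are. With momentum, we have shown that the degree is exact for the ISS gain, but not that it is exact for the error floor. The cancellation in Lemma~\ref{lem:step} uses that the momentum fades faster than the root of the second moment, so the degree may be different for $\alpha\ge\sqrt{1-\beta}$.

\end{document}
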